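# Revising Boolean theories is no harder than learning from scratch

Claude

*Autonomous unpublished manuscript*

## Abstract

It is shown that decision lists, decision trees, DNFs, formulas and (for non-uniform algorithms) circuits can be revised efficiently in the presence of noise if and only if they can be learned attribute efficiently from scratch without noise. One consequence is that every formula of size $n$ can be revised at distance $e$ in time $n^{O(\sqrt e)}$. We also answer a question of Sloan and Szörényi on the relationship between revision and tracking.

## 1 Introduction

A learning system rarely starts with nothing. More often it inherits a classifier that is large and nearly right, and it has to cope with the few places where that classifier is wrong. *Theory revision* studies this situation. The learner is handed an initial theory $\varphi_0$ of size $n$, and examples are classified by a target that is $e$ syntactic edits away from $\varphi_0$. The learner should make a number of prediction mistakes polynomial in $e$ and $\log n$. The hope behind the subject is that the cost of a correction depends on the size of the correction, and hardly at all on the size of the thing corrected.

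If computation is free, the hope is justified by counting: there are only $n^{O(e)}$ possible targets [18]. In polynomial time it has been confirmed one class at a time. Query algorithms are known for restricted DNF, Horn and read-once formulas [10, 11]. In the mistake bounded model, Sloan, Szörényi and Turán [24] revised Valiant's projective DNFs [28], and Sloan and Szörényi [23] did so in the presence of noise. For arbitrary formulas we know of no earlier method better than enumerating the possible targets or discarding $\varphi_0$.

There is an obvious necessary condition. Revising a trivial theory amounts to learning a target of size $e$ among many irrelevant variables, that is, to *attribute efficient* learning [16]. Revision appears to ask for much more, since its target may be huge. Indeed, when hypotheses must come from the class, some monotone DNFs are hard to revise with queries [10].

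Our main result is that in the mistake bounded model the necessary condition is sufficient for each of the standard representations of Boolean functions named in the abstract. For tree-like representations, the revision of any theory reduces to learning a theory of the same kind and of size $O(e)$ (Theorem 1). Every learning algorithm thereby becomes a revision algorithm. In particular, all formulas can be revised in time $n^{O(\sqrt e)}$, and with $\mathrm{poly}(e)\log n$ mistakes in time $n^{o(e)}$. In both cases a false label costs at most four mistakes.

Circuits need a different argument, because an unedited gate can depend on all the edits at once. We show that any polynomial mistake bound for circuits improves itself (Theorem 5). If circuits of size $s$ can be learned without noise with $s^a$ mistakes, then *every* efficiently evaluable class with $\ell$ unknown bits can be learned with
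$$12F+O\big((\ell\log n)^{a+\delta}\big)$$
mistakes. Here $F$ is the number of false labels and $\delta>0$ is any constant.

This second reduction is non-uniform, and its hypothesis fails if one-way functions exist, so it should be read as a completeness theorem. Servedio [22] derived obstacles to attribute efficiency from one-way functions. Our theorem goes in the opposite direction: an obstacle to attribute efficiency or to revision, in any such class, already makes circuits unlearnable. The NP-hardness results of Blanc et al. [3] concern a different benchmark, combinatorial dimension rather than description length.

Finally, Sloan and Szörényi [23] asked how revision is related to *tracking*, in which the target keeps changing [1]. They argued informally that neither implies the other. For the representations above, the two problems have the same mistake bounds, up to constant and logarithmic factors for tree-like representations and up to the exponent $\delta$ for circuits. For general classes, we prove under cryptographic assumptions that neither implies the other. Nevertheless, every tracker becomes a reviser after training on a suitable short list of examples.

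Section 2 contains the definitions. Section 3 gives the algorithms and their analysis, and Section 4 discusses techniques and open problems.

## 2 Preliminaries

Vectors are printed in bold face. The constants 0 and 1 count as literals.

A *formula* is a binary tree with $\wedge$ or $\vee$ at each inner node and a literal at each leaf. A *decision tree* has a literal to be tested at each inner node and an output bit at each leaf. It is a *decision list* if every successful test leads directly to a leaf. The *size* of any of these, or of a DNF, is its number of literal occurrences. *Circuits* have fan-in two, and their size is the number of gates. All these objects are called *theories*.

As in [10, 11], there are two kinds of edit. A *deletion* fixes an occurrence of a non-constant literal to 0 or 1. An *addition* inserts a literal $z$ as follows:

- in a formula, a subformula $\theta$ becomes $\theta\wedge z$ or $\theta\vee z$;
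- in a decision tree, a subtree $\theta$ becomes "if $z$ then $b$ else $\theta$" for a bit $b$ (a list must remain a list);
- in a DNF, $z$ is appended to a term or starts a new last term.

Constants are not simplified away. As $z$ may be a constant, one edit can switch off a whole subtree or term. An edit of a circuit adds a gate, changes the type or an input of a gate, or changes the output gate.

We use the mistake bounded model [16]. A *run* is a sequence of trials. In trial $t$ the algorithm receives $\mathbf x_t$, predicts $\hat y_t$, and is told a label $y_t$. It makes a *mistake* if $\hat y_t\ne y_t$. The trial has a target $\varphi_t$, and its label is *false* if $y_t\neq\varphi_t(\mathbf x_t)$. We write $F$ for the number of false labels.

Each $\varphi_t$ is obtained from $\varphi_{t-1}$ by zero or more edits, at most $e$ in total. In *revision* all edits precede the first trial, whereas in *tracking* they may occur at any time. Both the number of variables and the size of $\varphi_0$ are at most $n$. Algorithms are deterministic, and their predictions need not come from a theory in the class. A *non-uniform* algorithm may use a polynomially long advice string that depends only on the size parameters.

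A class is *attribute efficiently learnable* if targets of size $s$ over $N$ variables can be learned, without noise, in polynomial time and with $\mathrm{poly}(s,\log N)$ mistakes. It is *efficiently revisable* if a polynomial time algorithm, given $\varphi_0$, revises it with $\mathrm{poly}(e,F,\log n)$ mistakes [23].

For the latter definition it suffices to handle noise-free runs with $e\ge1$ known. Suppose an algorithm does so with a nondecreasing bound $M(e)$. Run it afresh with the values $j=1,2,\ldots$ in place of $e$, moving on whenever it exceeds its mistake or time bound. Each abandoned phase with $j\ge e$ contains a false label. Hence there are at most
$$(e+F)\big(M(e+F)+1\big) \tag{1}$$
mistakes. Accordingly, the algorithms of Sections 3.1 and 3.2 are given $e$.

## 3 Algorithms and analysis

Section 3.1 treats tree-like theories and Section 3.2 treats circuits. Section 3.3 compares revision with tracking for general classes.

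### 3.1 Revising tree-like theories—Algorithm RevTree

The algorithm turns the pieces of $\varphi_0$ into new variables, which we call *features*. We describe it for tracking over $T$ trials. For revision, put $T=1$ and use $t=1$ in every trial. The features are the following functions of $(\mathbf x,t)$.

- For each literal $z$, bits $b,b'$, and $1\le\tau\le\tau'\le T+1$, there is a *timed literal*. It equals $b$ if $t<\tau$, equals $z(\mathbf x)$ if $\tau\le t<\tau'$, and equals $b'$ if $t\ge\tau'$.
- If $\varphi_0$ is a formula or decision tree, $g_u$ is the value of its subtree at node $u$. For each node $v$ of that subtree and each bit $b$, $g^b_{u,v}$ is the value at $u$ when the subtree at $v$ is replaced by $b$.
- If $\varphi_0$ is a DNF, we take every conjunction of consecutive literals of a term and every disjunction of consecutive terms.

Let $\Gamma(\mathbf x,t)$ be the vector of these $N=O(n^2+nT^2)$ features. It is computable in polynomial time.

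**Algorithm 1** RevTree$(\varphi_0,e,A)$, where $A$ is a learning algorithm.

1. Start $A$ on $N$ variables with size bound $11e+5$.
2. In each trial $t$, give $\Gamma(\mathbf x_t,t)$ to $A$, predict as $A$ does, and then give $y_t$ to $A$.

**Theorem 1** *Let $\mathcal C$ be the class of formulas, decision trees, decision lists, DNFs, or DNFs with at most $m$ terms. Suppose that $A$ learns members of $\mathcal C$ of size at most $s$ over $N$ variables with at most $M(s,N,F)$ mistakes. Then RevTree makes at most $M(11e+5,N,F)$ mistakes on any run whose theories lie in $\mathcal C$. Here $N=O(n^2)$ for revision and $N=O(n^2+nT^2)$ for tracking.*

The theorem rests on the following lemma.

**Lemma 2** *For every such run there is a single $\psi\in\mathcal C$ of size at most $11e+5$ such that $\psi(\Gamma(\mathbf x,t))=\varphi_t(\mathbf x)$ for all $\mathbf x$ and all $1\le t\le T$.*

**Proof:** We first remove the dependence on time. Form $\Phi$ from $\varphi_T$ by replacing each literal occurrence with a timed literal, chosen as follows.

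- The literal $z$ is the one that the occurrence had originally.
- The time $\tau$ is the first trial in which the occurrence is present.
- The time $\tau'$ is the first trial in which it has been fixed, and $b'$ is the value it was fixed to. If it is never fixed, $\tau'=T+1$.
- The bit $b$ is 1 if the occurrence was added with $\wedge$ or appended to a term, and 0 otherwise.

Fix $t$, and undo in reverse order the additions made after trial $t$. Each occurrence removed has its value $b$ at time $t$, so its removal does not change the value of the theory. What remains evaluates as $\varphi_t$ does. Thus $\Phi(\mathbf x,t)=\varphi_t(\mathbf x)$.

Next we shrink $\Phi$. Suppose it is a formula or a decision tree. Mark a node of $\varphi_0$ if its literal is ever fixed, or if an addition is ever made on the edge entering it. (The root is given an entering edge for this purpose.) Each edit marks at most one node. Add the root to the marked nodes and close the set under lowest common ancestors. The resulting set $K$ has at most $2e+1$ nodes.

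Keep the nodes of $K$ and all added material. Consider a child $u$, in $\varphi_0$, of a node of $K$. If the subtree at $u$ contains no node of $K$, it is unedited. In a formula we replace it by $g_u$. In a decision tree we keep it if it is a leaf, and otherwise replace it by a single test of $g_u$.

If the subtree at $u$ does meet $K$, it has a unique highest node $v\in K$. The subtree at $u$ with the subtree at $v$ removed is unedited. Let $h$ be the value delivered in $\Phi$ at the top of the possibly subdivided edge entering $v$. Since $g^0_{u,v}\le g^1_{u,v}$, the value passed up through $u$ is
$$g^0_{u,v}\vee\big(g^1_{u,v}\wedge h\big).$$
In a formula we replace the unedited part by this expression. In a decision tree we use "if $g^0_{u,v}$ then 1, else if $\neg g^1_{u,v}$ then 0, else $h$". These replacements take lists to lists.

Each node of $K$ now accounts for at most five literal occurrences: one of its own and two for each child. The additions account for at most $e$ more. The size is therefore at most $5(2e+1)+e=11e+5$.

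If $\Phi$ is a DNF, keep its at most $e$ edited or added occurrences. The other literals of the edited terms form at most $2e$ blocks of consecutive literals. The unedited terms form at most $e+1$ blocks of consecutive terms. Replacing each block by its feature gives size at most $4e+1$ and does not increase the number of terms. □

**Proof of Theorem 1:** By Lemma 2, $A$ sees a run with the fixed target $\psi$ and the same false labels. □

**Corollary 3** *Each class in Theorem 1 is efficiently revisable if and only if it is attribute efficiently learnable. Moreover, for every $a\ge1$, the following are equivalent for polynomial time algorithms on noise-free runs:*

- *learning with $s^a\,\mathrm{polylog}\,N$ mistakes;*
- *revising with $e^a\,\mathrm{polylog}\,n$ mistakes;*
- *tracking from a given initial theory with $e^a\,\mathrm{polylog}(nT)$ mistakes.*

**Proof:** Theorem 1 and (1) take us from learning to the other problems. Conversely, revision is a special case of tracking. A theory of size $s$ is equivalent to one obtained from the trivial theory 0 by at most $s+1$ additions, so learning is a special case of revision. □

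For example, an $m$-term DNF of size $s$ is a conjunction of at most $s^m$ clauses of length at most $m$. For fixed $m$, Winnow [16] therefore revises $m$-term DNFs in polynomial time with $O(e^m\log n)$ mistakes on noise-free runs. Likewise, the learner of [15] revises arbitrary decision lists with $2^{\tilde O(e^{1/3})}\log n$ mistakes in time $n^{\tilde O(e^{1/3})}$. For unrestricted formulas we obtain a tradeoff.

**Corollary 4** *For every integer $2\le d\le\sqrt e$, every formula can be revised with at most $4F+d^{O(d)}e\log n$ mistakes, using $n^{O(e/d)}$ arithmetic operations per trial. The same holds for tracking, with $nT$ in place of $n$.*

**Proof:** Write truth values as $\pm1$. We use the following theorem [21, 2]: a formula with $r$ leaves, regarded as a function of $r$ independent variables, is everywhere within $1/3$ of a multilinear polynomial of degree $O(\sqrt r)$.

Let $\psi$ be given by Lemma 2, and put $L=\lceil e/d^2\rceil$. Working up from the leaves, mark a node of $\psi$ whenever it would otherwise be the top of a connected set of more than $L$ unmarked nodes. This marks $O(d^2)$ nodes. Shrink $\psi$ around these marks as in Lemma 2. The result is a formula with $O(d^2)$ leaves, each of which stands for a formula of size $O(L)$ over the features.

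Hence $\psi$ is within $1/3$ of a linear combination $p$ of products of $O(d)$ such small formulas. There are $d^{O(d)}$ coefficients, and each is a Fourier coefficient of a function bounded by $4/3$. Their absolute values therefore sum to at most a known number $W=d^{O(d)}$. Let $\mathbf v_t$ list the values in trial $t$ of all possible such products and their negatives. Its length is $N'=n^{O(e/d)}$, and $p=W\,\mathbf u\cdot\mathbf v_t$ for a fixed probability vector $\mathbf u$.

Maintain a probability vector $\mathbf w$, initially uniform, and predict the sign of $\mathbf w\cdot\mathbf v_t$. After a mistake, multiply each $w_i$ by $\exp(\beta y_tv_{t,i})$ and normalize. If there are $\mu$ mistakes, the standard bound for exponential weights [5, Theorem 2.2] is
$$\sum_{\text{mistakes }t}y_t(\mathbf u-\mathbf w_{t-1})\cdot\mathbf v_t\le\frac{\ln N'}{\beta}+\frac{\beta\mu}{2}.$$
A summand is at least $2/(3W)$ if its label is correct, and at least $-4/(3W)$ otherwise. With $\beta=1/(3W)$ this gives $\mu\le4F+6W^2\ln N'$. □

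The choice $d=\lfloor\sqrt e\rfloor$ gives time $n^{O(\sqrt e)}$. The choice $d=\Theta(\log e/\log\log e)$ gives $4F+\mathrm{poly}(e)\log n$ mistakes in time $n^{o(e)}$.

### 3.2 Revising circuits—Algorithm RevCirc

Say that *circuits are learnable with exponent $a$* if some non-uniform polynomial time algorithm $A$ has the following property for all large $s$. It makes at most $s^a$ mistakes on every noise-free run whose target is a fixed circuit with at most $s$ gates and inputs. We clock $A$, so that it makes a prediction within its time bound on every run.

Let $f(\boldsymbol\kappa,\mathbf x)$ be a known circuit with at most $n$ gates and inputs, where $\boldsymbol\kappa\in\{0,1\}^\ell$ is an unknown parameter and $\ell\ge1$. In the application, $\boldsymbol\kappa$ is the list of edits.

A *$J$-predictor* is a sequence of $J$ circuits, the $t$-th of which maps $(\mathbf x_1,y_1,\ldots,\mathbf x_{t-1},y_{t-1},\mathbf x_t)$ to a prediction. The algorithm uses a committee of $J$-predictors as its advice.

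**Algorithm 2** RevCirc$(J,\text{committee})$.

1. Let $\Lambda$ be the empty list.
2. In each trial $t$:
   - Let each member of the committee predict on $\Lambda$ followed by $\mathbf x_t$, and predict as the majority does.
   - If this is a mistake, append $(\mathbf x_t,y_t)$ to $\Lambda$.
   - If $\Lambda$ now has length $J$, empty it.

**Theorem 5** *Suppose that circuits are learnable with exponent $a$, and fix $\delta>0$. For every $f$ as above there is a committee of total size $n^{O(1)}$ with which RevCirc makes at most*
$$12F+O\big((\ell\log n)^{a+\delta}\big)$$
*mistakes on every run with a target of the form $f(\boldsymbol\kappa,\cdot)$.*

The main work is in the next lemma. An *episode* is a tuple $(\boldsymbol\kappa,\mathbf x_1,y_1,\ldots,\mathbf x_J,y_J)$, regarded as a run with target $f(\boldsymbol\kappa,\cdot)$. Its labels are arbitrary.

**Lemma 6** *Under the hypothesis of Theorem 5, there are $J=O((\ell\log n)^{a+\delta})$ and $S^*=n^{O(1)}$ such that, for every distribution on episodes, some $J$-predictor of size at most $S^*$ satisfies*
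$$\mathbb E[\text{mistakes}-2F]\le J/4 .$$

The idea is that a label which cannot be predicted can hide a bit, at least until the next instance appears. If there were many such labels, we could use them to hide the parameters of further episodes, and so on through several layers. This would give a circuit on which $A$ makes too many mistakes. The distribution need not be efficiently samplable.

**Proof:** We may assume that $n$ exceeds a suitable constant.

*Parameters.* Let $C$ be a sufficiently large absolute constant, and let $2\le r\le n$ be an integer to be fixed shortly. Put
$$\lambda=r\ell,\qquad R=\lceil\lambda^{a+\delta}\rceil,\qquad J=8R.$$
Let $H$ be the least positive integer with $\lambda^{\delta H}\ge4(Cn)^a$, and put $s=Cn\lambda^H$ and $Q=R^H$. Then
$$s^a\le Q/4. \tag{2}$$
We have $2\le\lambda\le n^2$ and $R\le\lambda^{a+\delta+1}$. By the minimality of $H$, it follows that $Q\lambda^H\le n^{c_0}$ for a constant $c_0$ depending only on $a$ and $\delta$, and not on $r$. Now fix
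$$r=\lceil128(c_0+1)\ln n\rceil .$$
Then $J$ has the required order.

Let $\gamma$ be the largest power of two not exceeding $1/(40\lambda^H)$. Let $S=n^{O(1)}$ be large enough for a circuit of size $S$ to read an episode and simulate $Q$ trials of $A$ with size parameter $s$, with $O(Qs)$ gates to spare. None of these parameters depends on the distribution.

*A randomized predictor.* We construct functions $p_1,\ldots,p_J$ with values in $[0,1]$, in this order. In trial $t$ the predictor outputs 1 with probability $p_t(\mathbf z_t)$. Here
$$\mathbf z_t=(\mathbf x_1,y_1,h_1,\ldots,\mathbf x_{t-1},y_{t-1},h_{t-1},\mathbf x_t),$$
and $h_i$ indicates whether it made a mistake in trial $i$. We require that
$$\big|\mathbb E[D(\mathbf z_t)(y_t-p_t(\mathbf z_t))]\big|\le\gamma \tag{3}$$
for every 0–1 valued circuit $D$ of size at most $S$.

To achieve this, start with $p_t=0$. As long as some $D$ violates (3), add $\pm\gamma D$ to $p_t$, using the sign of the violation, and truncate to $[0,1]$. Each step lowers $\mathbb E(y_t-p_t)^2$ by at least $\gamma^2$, so there are at most $\gamma^{-2}$ steps. Thus $p_t$ has a circuit of size $n^{O(1)}$. Its values are multiples of $\gamma$, so the prediction can be sampled exactly from fair coins.

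Call $t$ a *slot* if
$$\Pr[h_t=1]-2\Pr[y_t\text{ is false}]\ge1/8 .$$
If there are fewer than $R$ slots, then $\mathbb E[\text{mistakes}-2F]\le J/8+R=J/4$. Fixing the coins suitably then proves the lemma. So suppose that there are slots $t_1<\cdots<t_R$. We derive a contradiction.

*Hiding a bit.* A *copy* is a random episode together with the predictor's coins. A *channel* consists of $r$ independent copies. Its *key* is the concatenation of their parameters, and has $\lambda$ bits.

To encrypt a bit $b$ in slot $t$ of a channel, write down, for each of its copies, the triple
$$(\mathbf x_t,\;h_t,\;w),\qquad\text{where } w=h_t\cdot(y_t\oplus b).$$
To decrypt with the key, add up the votes $h_t(-1)^{w\oplus f(\boldsymbol\kappa,\mathbf x_t)}$, and output 0 if the sum is positive and 1 otherwise.

After multiplication by $(-1)^b$, the votes do not depend on $b$. They are independent, lie in $[-1,1]$, and have mean at least $1/8$ because $t$ is a slot. By Hoeffding's inequality,
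$$\Pr[\text{decryption fails}]\le\exp(-r/128)\le n^{-c_0-1}. \tag{4}$$

On the other hand, a copy conceals $b$ even from a circuit that sees its history. We have $\mathbb E[h_t(2y_t-1)\mid\mathbf z_t,y_t]=y_t-p_t(\mathbf z_t)$. Hence, for every circuit $D$ of size at most $S$,
$$
\begin{aligned}
&\big|\mathbb E\,D(\mathbf z_t,h_t,h_ty_t)-\mathbb E\,D(\mathbf z_t,h_t,h_t(1-y_t))\big|\\
&\qquad=\big|\mathbb E\big[(y_t-p_t(\mathbf z_t))\,(D(\mathbf z_t,1,1)-D(\mathbf z_t,1,0))\big]\big|\le2\gamma,
\end{aligned}\tag{5}
$$
where the inequality follows from (3).

*A run that is hard for $A$.* The run has $Q$ trials, indexed by $\mathbf j=(j_{H-1},\ldots,j_0)\in\{1,\ldots,R\}^H$ in lexicographic order. Their labels $b_{\mathbf j}$ are independent uniform bits.

For each *layer* $i=0,\ldots,H-1$ and each prefix $(j_{H-1},\ldots,j_{i+1})$, draw an independent group of $\lambda^i$ channels. The top layer has just one group. The slots are filled as follows.

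- In layer 0, slot $t_{j_0}$ of the group with prefix $(j_{H-1},\ldots,j_1)$ encrypts $b_{\mathbf j}$.
- In a layer $i>0$, slot $t_{j_i}$ of the group with prefix $(j_{H-1},\ldots,j_{i+1})$ encrypts the keys of the layer $i-1$ group with prefix $(j_{H-1},\ldots,j_i)$. These keys have $\lambda^i$ bits in all, one for each encrypting channel.

A trial $\mathbf j$ determines one *current* group and one *current* slot in each layer. Its instance consists of the ciphertexts in these slots.

Consider the circuit that has the keys of the top group built in, and decrypts its input layer by layer. At most $2\lambda^H$ copies are current, and each requires $O(n)$ gates and inputs. So this circuit has at most $s$ gates and inputs. There are at most $Q\lambda^H\le n^{c_0}$ ciphertexts in the run. By (4), the circuit computes all $Q$ labels with probability at least $1-1/n$. Together with (2), this gives
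$$\mathbb E[\text{mistakes of }A]\le Q/4+Q/n. \tag{6}$$

Now fix a trial $\mathbf j$, and consider the probability that $A$ predicts $b_{\mathbf j}$ correctly. We alter the experiment one current copy at a time, beginning with the top layer and proceeding downward. In each step, the copy's triple in the current slot is recomputed with the message bit replaced by 0. The change is made in every instance containing that triple.

Consider the step for a copy in layer $i$, and put $t=t_{j_i}$. If $i<H-1$, the copy's parameter was used as a message only in the current slot of layer $i+1$, which has already been altered. If $i=H-1$, it was never used as a message. No slot of this copy later than $t$ has been used by trial $\mathbf j$.

Fix all the other copies and all the labels. They are independent of this copy, and they determine every message that it encrypts. Its earlier triples can then be computed from $\mathbf z_t$. The event that $A$ is correct in trial $\mathbf j$ is therefore computed by a circuit $D(\mathbf z_t,h_t,w)$ of size at most $S$. By (5), the step changes the probability of this event by at most $2\gamma$. Averaging over the fixed values preserves this bound.

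After at most $2\lambda^H$ steps, everything that $A$ sees before predicting is independent of $b_{\mathbf j}$. In the original experiment it thus errs with probability at least $1/2-4\gamma\lambda^H\ge2/5$. This holds for every $\mathbf j$, which contradicts (6). □

**Proof of Theorem 5:** Consider the finite zero-sum game in which one player chooses a $J$-predictor of size at most $S^*$ and the other chooses an episode. The first player pays the number of mistakes minus $2F$. By Lemma 6 and the minimax theorem, some distribution on predictors makes at most $2F+J/4$ expected mistakes on every episode.

There are at most $2^{\ell+J(n+1)}$ episodes. By Hoeffding's inequality and a union bound, some committee of $O(Jn)$ predictors drawn from this distribution makes on average at most $2F+J/3$ mistakes on every episode. When the majority errs, at least half the members do. So the majority makes at most $4F+2J/3$ mistakes on every episode.

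Whenever $\Lambda$ reaches length $J$, it forms, with the true $\boldsymbol\kappa$, an episode on which the majority errs $J$ times. It must therefore contain at least $J/12$ false labels. Hence RevCirc makes at most $12F+J$ mistakes. □

**Corollary 7** *For non-uniform algorithms, circuits are efficiently revisable if and only if they are learnable with some exponent, and if and only if they are attribute efficiently learnable. If they are learnable with exponent $a$, then for every $\delta>0$ they can be revised in polynomial time with*
$$12F+O\big((e\log^2(n+e))^{a+\delta}\big)$$
*mistakes. The same bound holds for tracking, with $n+e+T$ in place of $n+e$.*

**Proof:** A list of $e$ edits takes $\ell=O(e\log(n+e))$ bits. Let $f$ be a polynomial size circuit that applies such a list to a description of $\varphi_0$ and evaluates the result on $\mathbf x$. We regard $(\varphi_0,\mathbf x)$ as the instance, so the committee depends only on $n$ and $e$. Now apply Theorem 5. For tracking, give each edit a time stamp and include $t$ in the instance.

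Conversely, revising the trivial circuit is attribute efficient learning, which in turn implies learning with some exponent. □

Theorem 5 applies equally to any other efficiently evaluable representation. For instance, if decision lists or parities are not attribute efficiently learnable by non-uniform algorithms, then circuits are not learnable with any exponent.

### 3.3 Revision and tracking in general classes

We now consider any class with an integer-valued metric $\mathrm{dist}$, and put $e=\sum_t\mathrm{dist}(\varphi_{t-1},\varphi_t)$. A *tracker* with *start-up cost* $B\ge1$ and *rate* $c>0$ is not told $\varphi_0$, and makes at most $B+ce$ mistakes on every noise-free run. The start-up cost is the reason given in [23] why a tracker need not be a reviser. It can always be paid in advance.

**Theorem 8** *For every tracker and every $\varphi_0$ there is a list of at most $2B$ labeled examples with the following property. Suppose the tracker is first run on this list, and from then on forgets every trial on which it makes no mistake. Then it makes at most $4ce$ mistakes on every noise-free run starting from $\varphi_0$.*

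**Proof:** For a noise-free run $\sigma$, let $\omega(\sigma)$ be the length of the tour that starts at $\varphi_0$, visits the targets of $\sigma$ in order, and returns to $\varphi_0$. Among the runs on which the tracker errs in every trial, choose one that maximizes $|\sigma|-2c\,\omega(\sigma)$.

The empty run has value 0. Every candidate satisfies $|\sigma|\le B+c\,\omega(\sigma)$, so a candidate of nonnegative value has $|\sigma|\le2B$ and $\omega(\sigma)\le B/c$. In particular the maximum exists. Our list consists of the examples of $\sigma$.

Let $\rho$ consist of the mistaken trials of a subsequent run. The tracker errs throughout $\sigma\rho$. The triangle inequality gives $\omega(\sigma\rho)\le\omega(\sigma)+2e$. By the maximality of $\sigma$, we have $|\rho|\le4ce$. □

The last theorem shows that the converse fails, and that the list can be hard to find. Security is against polynomial size circuits. The classes in (a) and (c) are evaluable in polynomial time, have $\Theta(n)$ Boolean parameters, and carry the Hamming distance.

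**Theorem 9**

*(a) If one-way functions exist, some class can be revised in polynomial time with at most $e+1$ mistakes on noise-free runs, while every polynomial time tracker with polynomial start-up cost has rate $\Omega(n)$.*

*(b) Suppose some pseudorandom generator stretches $k$ bits to $k^2$ bits, each output being a fixed predicate of $d=O(1)$ seed bits. Then the same lower bound holds for $2^d$-term DNFs over $n$ variables, with distance counting insertions and removals of literals. This class is efficiently revisable.*

*(c) If one-way permutations exist, some class has a polynomial time tracker with start-up cost $O(n)$ and rate $O(1)$, but is not efficiently revisable.*

**Proof:** We use binary codes $\mathrm{Enc}$ that encode $k$ bits in $O(k)$ bits and correct $k$ errors in polynomial time [25]. We also use the standard cryptographic constructions in [9].

(a) Let $G_{\boldsymbol\kappa}:\{0,1\}^k\to\{0,1\}^k$ be a pseudorandom function with a $k$-bit key, where $k=\Theta(n)$. A theory is a pair $(\mathbf v,\mathbf q)$. It accepts an instance $(\mathbf q',i)$ exactly when $\mathbf v=\mathrm{Enc}(\boldsymbol\kappa)$ for some $\boldsymbol\kappa$, $\mathbf q'=\mathbf q$, and bit $i$ of $G_{\boldsymbol\kappa}(\mathbf q)$ is 1.

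The reviser predicts 0 until its first mistake, which reveals $\mathbf q$. It then decodes the initial $\mathbf v$, taking an arbitrary key if decoding fails. It predicts with this key and $\mathbf q$, except that it repeats labels already seen. If $e\le k$, the key is correct and there are no further mistakes. Otherwise there are at most $k$ further mistakes.

Against a tracker, choose $\boldsymbol\kappa$ at random and move $\mathbf q$ through $B+1$ consecutive words of a Gray code. At each word, present all $k$ instances $(\mathbf q,i)$. The labels are pseudorandom, so the tracker makes at least $(B+1)k/3$ expected mistakes. There are only $B$ edits, so $c\ge k/3-1$.

(b) We use the encoding of [6]. An output that reads the seed positions $i_1,\ldots,i_d$ is represented by $d$ unit vectors of length $k$, so $n=dk$. For a seed $\boldsymbol\kappa$, the condition $\kappa_{i_j}=b$ is the conjunction of the literals $\neg x_{j,i}$ with $\kappa_i\ne b$. The outputs are thus the labels given by a DNF with one term for each satisfying assignment of the predicate.

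A change of seed costs $O(k)$ edits. Presenting all outputs for $B+1$ independent seeds forces at least $(B+1)k^2/3$ expected mistakes. Hence $c=\Omega(k)$. Efficient revisability was shown after Corollary 3.

(c) The Blum–Micali–Yao construction gives a permutation $\pi$ of $\{0,1\}^k$ and a map $G:\{0,1\}^k\to\{0,1\}^n$ such that $(\pi(\boldsymbol\kappa),G(\boldsymbol\kappa))$ is pseudorandom whenever $n=k^{O(1)}$. The class has size parameters $k\le n$. Call a theory $(\mathbf v,\boldsymbol\kappa)$ *valid* if $\mathbf v$ is the encoding of $\pi(\boldsymbol\kappa)$, padded to $n$ bits. A valid theory labels $i\in\{1,\ldots,n\}$ by bit $i$ of $G(\boldsymbol\kappa)$. An invalid theory labels everything 0.

A random valid theory is within distance $k$ of the initial theory $(\mathbf v,\mathbf 0)$. Given the latter, a polynomial time reviser still makes at least $n/3$ expected mistakes. Taking $n$ to be a large power of $k$ violates any polynomial bound in $k$ and $\log n$.

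The tracker keeps a set $P$, initially empty, and a switch, initially on. It predicts 1 on $i$ when the switch is on and $i\in P$. After a mistake, it sets both the switch and the membership of $i$ in $P$ according to the label.

Let $P^*$ be the set accepted by the most recent valid target, or the empty set if there has been none. Distinct valid theories are at distance at least $n$, so $P^*$ changes at most $1+e/n$ times. Each stretch of invalid targets causes at most one mistake, for a total of at most $e+1$. Hence the total increase of $|P\triangle P^*|$ is at most $n+2e+1$.

A mistake under a valid target either decreases $|P\triangle P^*|$ or merely turns the switch on. A mistake of the latter kind can be charged to the mistake that last turned the switch off. There are thus $O(n+e)$ mistakes in all. □

## 4 Concluding remarks and open problems

For the representations treated here, a large initial theory adds no essential difficulty to mistake bounded learning. Polynomial dependence on the size of the target gives efficient revision. For tree-like theories, linear dependence is exactly what is needed for tracking at a polylogarithmic cost per edit.

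Several ingredients come from elsewhere. Theorem 1 is a prediction-preserving reduction in the sense of [20]. It combines tree contraction [17] with a device similar to the specialists of [8]. The decomposition in Corollary 4 is familiar from formula complexity [26]. Condition (3) and its proof are from [27]. Hiding a bit behind a hard-core event follows [14, 13], and the layered construction is inspired by the tree construction of pseudorandom functions (see [9]) and by next-block pseudoentropy [12]. Minimax arguments linking non-uniform learning with pseudorandomness appear in [19]. The additional difficulty in Lemma 6 is that the hard distribution need not be samplable, and that later instances may reveal earlier labels. Theorem 8 is related to locking sequences [4] and to the removal of additive constants in competitive analysis [7].

We have not made Theorem 5 uniform, and we do not know whether its exponent $a+\delta$ can be replaced by 1. If it can, polynomial learnability of circuits would give tracking at a polylogarithmic cost per edit for every efficiently evaluable class.

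The exponent $\sqrt e$ in Corollary 4 will be hard to improve. Formulas of size $e$ include the parities of $\Omega(\sqrt e)$ variables, and we know of no $n^{o(k)}$ time algorithm for parities of $k$ variables with noise.

Finally, our revisers predict well but do not output a revised theory. It remains open whether a comparable general principle holds when membership queries are allowed, since the features of Section 3.1 cannot be set independently.
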